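# A Convolution Law for the Evolution of Information in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Han and Qian determined, up to constant factors, the optimal success probability and mutual information after $t$ pulls of a Bernoulli bandit with one best arm among $n$. We determine the optimal mutual information up to a factor $1+O(1/\log n)$, uniformly over all horizons and all mutually absolutely continuous pairs of reward distributions. It is the convolution of two curves: the success probability of following the leader, and the information supplied by a single arm. We evaluate the first curve with its sharp constant, and so obtain the leading constant in each phase of information growth. For symmetric pairs, including the original Bernoulli instance, following the leader maximizes mutual information exactly at every horizon.

## 1 Introduction

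Take a bandit with $n\ge2$ arms, one of which, $a^\star\sim\mathrm{Unif}([n])$, differs from the others. Arm $i$ yields independent rewards
$$r^i\sim\begin{cases}P&\text{if }i=a^\star,\\ Q&\text{otherwise.}\end{cases}$$
A learner who knows $(n,P,Q)$ pulls arms $a_1,a_2,\dots$ adaptively, and $\mathcal H_t$ is its history after $t$ pulls. Gu, Han and Qian [GHQ25] studied the growth of
$$p_t^\star=\sup_{\rm Alg}\mathbb P(a_{t+1}=a^\star),\qquad I_t^\star=\sup_{\rm Alg}I(a^\star;\mathcal H_t).$$
They treated the *Bernoulli pair* $P=\mathrm{Ber}(\frac{1+\Delta}2)$, $Q=\mathrm{Ber}(\frac{1-\Delta}2)$, with $\Delta$ bounded away from $1$. Their main theorem can be written as
$$p_t^\star\asymp\frac{1+t\Delta^2}{n}\wedge1,\qquad I_t^\star\asymp p_t^\star\cdot(t\Delta^2\wedge\log n).\tag{1}$$
Thus information grows linearly, then quadratically, then linearly again before it saturates. We answer three questions left open by (1).

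1. *What are the curves themselves?* Estimates up to constants give neither the slopes nor the exact transition times.
2. *What is the role of the reward distributions?* A single number $\Delta^2$ controls (1). In general two different divergences are involved, and the quadratic phase can disappear.
3. *How does learning determine information?* Fano's inequality is loose here [GHQ25]. We find an asymptotic identity instead.

**Notation and terminology.** Logarithms are natural. Constants in $O$, $\lesssim$ and $\asymp$ are universal, and $f\sim g$ means $f/g\to1$. Unless stated otherwise, $P\ne Q$ are mutually absolutely continuous, with no moment assumptions. Put $\ell=dP/dQ$ and
$$H^2=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad D=\mathrm{KL}(P\|Q),\qquad \mathrm{TV}_k=\mathrm{TV}(P^{\otimes k},Q^{\otimes k}).$$
For a single i.i.d. stream $r_1,r_2,\dots$, let $X_k=\ell(r_1)\cdots\ell(r_k)$ and $X_0=1$. We also write $P,Q$ for the laws of the stream, and $\mathbb E_P,\mathbb E_Q$ for the expectations. As in [GHQ25], "achievability" means a lower bound on $p_t^\star$ or $I_t^\star$, and "converse" means an upper bound.

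### 1.1 Main results and discussions

*Follow the leader* (FTL) always pulls, and finally recommends, an arm of largest posterior probability. Let $\rho_t$ be its success probability after $t$ pulls, so $\rho_0=1/n$, and set $\rho_{-1}=0$. All our other quantities concern a single arm:
$$J_k=n\,I(a^\star;\ k\text{ rewards of arm }1),\qquad c_t=\mathbb E_Q\max_{0\le k\le t}X_k,$$
$$\kappa=\exp\Big(-\sum_{k\ge1}\frac{1-\mathrm{TV}_k}{k}\Big),\qquad F(x)=\sup\{P(\tau=\infty):\mathbb E_Q\tau\le x\}.$$
The supremum is over randomized stopping times $\tau\ge0$ of one stream. By randomization, $F$ is concave and nondecreasing.

**Theorem 1.1.** *For all $P,Q$, $n\ge2$ and $t\ge1$, the following hold.*

*(a) FTL collects mutual information at least $(1-10/\log n)I_t^\star$, and*
$$I_t^\star=\Big(1+O\Big(\frac1{\log n}\Big)\Big)\Sigma_t,\qquad \Sigma_t:=\sum_{s=0}^{t-1}(\rho_s-\rho_{s-1})\,J_{t-s}.\tag{2}$$

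*(b) We have*
$$\frac{c_t}{n-1+c_t}\le\rho_t\le\frac{c_t}n,\qquad 1+\kappa t\le c_t\le1+\kappa t+\log(2+2\kappa t).$$

*(c) We have*
$$\max\Big\{\rho_t,\ \big(1-6(\kappa t)^{-1/6}\big)F\big(\tfrac tn\big)\Big\}\le p_t^\star\le\min\Big\{\rho_t,\ F\big(\tfrac tn\big)\Big\}+\frac{1+\log(np_t^\star)}n.$$

*(d) We have $H^2/2\le\kappa\le e^2H^2$, and $1-e^{-\kappa x}\le F(x)\le\kappa x$ for $x\ge0$.*

Let $n\to\infty$, allowing $t,P,Q$ to vary. Parts (b) and (c) give
$$\rho_t\sim\frac{c_t}n\quad\text{if }\kappa t=o(n),\qquad\qquad p_t^\star\sim\rho_t\sim F(t/n)\quad\text{if }\kappa t\to\infty.\tag{3}$$
In the second case, (b) gives $np_t^\star\to\infty$, so the additive term in (c) is negligible.

The two ranges in (3) overlap and cover every horizon. Also, $\Sigma_t=\sum_{s<t}\rho_s(J_{t-s}-J_{t-s-1})$ has nonnegative weights, so (3) can be substituted into (2). Hence single-arm quantities determine $I_t^\star$ up to $1+o(1)$, uniformly in $t,P,Q$.

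Informally, $\rho_s-\rho_{s-1}$ is the chance of settling on the best arm at time $s$. The remaining pulls then extract information $J_{t-s}$.

Dropping constants extends (1) to all reward distributions.

**Corollary 1.1.** *For any $P,Q$, absolutely continuous or not, and all $n\ge2$, $t\ge1$,*
$$p_t^\star\asymp\frac{1+tH^2}n\wedge1,\qquad I_t^\star\asymp p_t^\star\cdot(tJ_1\wedge\log n),\qquad H^2\lesssim J_1\lesssim H^2\log n.$$

The quadratic phase therefore runs from $t\asymp1/H^2$ to $t\asymp(\log n)/J_1$. In the setting of (1), $H^2\asymp J_1\asymp\Delta^2$. For $P=\mathrm{Ber}(\varepsilon)$ and $Q=\mathrm{Ber}(0)$, we have $J_1\asymp H^2\log n$, and the phase is absent.

Keeping constants gives the following.

**Corollary 1.2.** *Let $n\to\infty$ and $D<\infty$. Suppose that $(P,Q)$ is fixed, or varies with $\mathrm{Var}_P(\log\ell)/D$ bounded. Then $J_k\sim kD\wedge\log n$ uniformly in $k\ge1$, and*
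$$I_t^\star\sim\begin{cases}\dfrac Dn\displaystyle\sum_{s=0}^{t-1}c_s&\text{if }tD\le\log n,\\[3mm] F\Big(\dfrac tn\Big)\Big(1-\dfrac{\log n}{2tD}\Big)\log n&\text{if }tD\ge\log n\text{ and }\kappa t\to\infty.\end{cases}$$
*The first expression is $\sim tD/n$ if $\kappa t\to0$, and $\sim\kappa Dt^2/(2n)$ if $\kappa t\to\infty$.*

The hypothesis holds for Bernoulli pairs, uniformly over $\Delta\in(0,1)$. With $\lambda=\frac{1+\Delta}{1-\Delta}$, these pairs satisfy
$$D=\Delta\log\lambda,\qquad\kappa=\frac{2\Delta^2}{1+\Delta},\qquad F(j/\Delta)=1-\lambda^{-j}\quad(j=0,1,\dots),\tag{4}$$
and $F$ is linear between the listed points. For example, let $\Delta\to0$ and $m=t\Delta^2$. Then $p_t^\star\sim1-e^{-2m/n}$ whenever $m\to\infty$, and
$$I_t^\star\sim\begin{cases}2m/n&\text{if }m\to0,\\ 2m^2/n&\text{if }1\ll m\le\frac12\log n,\\ (1-e^{-2m/n})\big(1-\frac{\log n}{4m}\big)\log n&\text{if }m\ge\frac12\log n.\end{cases}$$

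The Bernoulli instance can also be solved exactly. Call $(P,Q)$ *symmetric* if the law of $1/\ell$ under $P$ equals the law of $\ell$ under $Q$. Bernoulli pairs and Gaussian pairs of equal variance are symmetric.

**Theorem 1.2.** *For a symmetric pair, FTL attains both $I_t^\star$ and $p_t^\star$ for every $n$ and $t$.*

*For the Bernoulli pair, let $W$ be a $\pm1$ random walk from $0$ with drift $-\Delta$. Write $M=-\min_{0\le s\le t}W_s=nk+j$ with integers $k\ge0$ and $0\le j<n$. Let $x\in\mathbb R^n$ have $x_1=\lambda^{W_t+M-k}$, then $j$ entries $\lambda^{-k-1}$, then $n-1-j$ entries $\lambda^{-k}$. Then*
$$p_t^\star=\frac1n\mathbb E\,x_1,\qquad I_t^\star=\frac1n\mathbb E\sum_{i=1}^nx_i\log\frac{nx_i}{x_1+\dots+x_n}.$$

Optimality for $p_t^\star$ under symmetry goes back to Castañón [Cas95]. The contribution of Theorem 1.2 is the statement about $I_t^\star$.

### 1.2 Related work

**Information in bandits.** The closest work is [GHQ25]. It uses the model in which every arm is bad as a reference measure, as we do. Building on [RHJR24], it also proves $I_t^\star\lesssim\Delta^2\sum_{s<t}p_s^\star$, which is a one-sided precursor of (2).

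**Following the leader.** Feldman [Fel62] proved that the myopic rule maximizes expected reward for two arms with two known distributions, and Rodman [Rod78] extended this to many arms. Our Lemma 3.1 adapts their monotone-difference induction. Cohen and Zhao [CZ15] study our model for general distributions as the error probability tends to zero. A recent preprint on Gaussian scanning [FTL27] uses FTL to obtain the information frontier under an expected time budget. It is the closest work to our Proposition 4.1. We claim no priority for the Gaussian case of that proposition or of Theorem 1.2.

**Sequential testing.** The constant $\kappa$ is Lorden's $\mathcal L$-number, and its role in optimal one-sided tests is classical [Lor77]. Restarted one-sided tests are used to search an infinite supply of independent arms in [LPXG11, CK14]. The estimate $J_k\asymp kJ_1\wedge\log n$, used for Corollary 1.1, is essentially contained in [PJL24, Theorem 2.1]. We include short proofs of the single-arm facts we need.

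### 1.3 Organization

Section 2 shows that the information of any algorithm nearly splits into a sum over arms, and evaluates that sum for FTL. It also proves the lower bounds on success probability. Section 3 shows that FTL maximizes the sum, and completes both theorems. Section 4 discusses limitations and random horizons. The corollaries are proved in Appendix A.

## 2 Achievability

For any algorithm, let $L_i(t)$ be the product of $\ell(r)$ over the rewards obtained from arm $i$ by time $t$. The posterior of $a^\star$ is proportional to the vector $L(t)$.

> **Algorithm 1 (FTL).** Start with $L_1=\dots=L_n=1$. In each round, pull an arm $i$ with largest $L_i$, observe $r$, and multiply $L_i$ by $\ell(r)$. When asked, recommend an arm with largest $L_i$. Ties are broken arbitrarily.

Let $\bar{\mathbb P},\bar{\mathbb E}$ refer to the model in which all arms have law $Q$. In this model, the factors $\ell_1,\ell_2,\dots$ observed in successive rounds are i.i.d. with mean one, whatever the algorithm does. The law of $\mathcal H_t$ given $a^\star=i$ has density $L_i(t)$ with respect to $\bar{\mathbb P}$. Write $|x|=\sum_ix_i$. With the best final recommendation,
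$$\mathbb P(a_{t+1}=a^\star)=\frac1n\bar{\mathbb E}\max_iL_i(t),\qquad I(a^\star;\mathcal H_t)=\frac1n\bar{\mathbb E}\,\Phi(L(t)),\qquad\Phi(x):=\sum_ix_i\log\frac{nx_i}{|x|}.\tag{5}$$

### 2.1 Decoupling the arms

For a positive random variable $X$ with mean one, define
$$h_X(u)=\mathbb E(X-u)_+-(1-u)_+,\qquad A(X)=\int_0^nh_X(u)\frac{du}u.$$
Then $0\le h_X(u)\le u\wedge1$, and $h_X$ is nonincreasing on $[1,\infty)$. Taylor's formula gives the standard representation (see [LV06])
$$\mathbb Ef(X)-f(1)=\int_0^\infty f''(u)h_X(u)\,du.\tag{6}$$
It holds when $f'$ is locally absolutely continuous and $\int|f''(u)|(u\wedge1)\,du<\infty$.

**Lemma 2.1.** *We have $h_X(n)\le A(X)/\log n$. Suppose $|f''(u)-1/u|\le a/n$ for $u\le n$, and $|f''(u)|\le n/u^2$ for $u>n$. Then*
$$|\mathbb Ef(X)-f(1)-A(X)|\le\frac{a+1}{\log n}A(X).$$

**Proof.** The first claim follows from monotonicity on $[1,n]$. Both $h_X$ and $1/u$ are nonincreasing there, so Chebyshev's integral inequality gives
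$$\frac1n\int_1^nh_X(u)\,du\le\frac1{\log n}\int_1^nh_X(u)\frac{du}u.$$
The same inequality holds trivially for the integrals over $(0,1)$. By (6), the error is at most $\frac an\int_0^nh_X+h_X(n)$, and the result follows. ∎

Define $\phi$ by $\phi(1)=\phi'(1)=0$ and $\phi''(u)=(u\wedge n)/u^2$. By (6) and Lemma 2.1,
$$A(X)\le\mathbb E\phi(X)\le(1+1/\log n)A(X).\tag{7}$$

**Proposition 2.1 (Decoupling).** *For any algorithm, put $B_t=\frac1n\sum_i\bar{\mathbb E}\phi(L_i(t))$. Then*
$$(1-10/\log n)B_t\le I(a^\star;\mathcal H_t)\le B_t.$$

**Proof.** Write $L=L(t)$ and $\bar A=\frac1n\sum_iA(L_i)$.

*Upper bound.* Let $g(y)=y\log y-y+1\ge0$, so that $\Phi(x)=\sum_ig(x_i)-ng(|x|/n)$. The function $\eta(y)=ng(y/n)\mathbb 1\{y\ge n\}$ is convex and vanishes at $0$, hence is superadditive. Therefore $ng(|x|/n)\ge\eta(|x|)\ge\sum_i\eta(x_i)$, and
$$\Phi(x)\le\sum_i\phi_0(x_i),\qquad\phi_0:=g-\eta.\tag{8}$$
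Since $\phi_0''(u)=\mathbb 1\{u\le n\}/u$, equations (5)–(7) give $I(a^\star;\mathcal H_t)\le\bar A\le B_t$.

*Lower bound.* Put $b=n-1$. Concavity of the logarithm gives $\log|L|\le\log(L_i+b)+\frac{|L|-L_i-b}{L_i+b}$. Hence
$$L_i\log\frac{nL_i}{|L|}\ge f(L_i)-\sum_{j\ne i}\frac{L_iL_j}{L_i+b},\qquad f(y):=y\log\frac{ny}{y+b}+\frac{by}{y+b}.$$
The function $x_ix_j/(x_i+b)$ is concave in each coordinate separately. Each round multiplies just one coordinate by an independent mean-one factor. So $L_iL_j/(L_i+b)$ is a $\bar{\mathbb P}$-supermartingale, and its mean is at most $1/n$. As $f(1)=b/n$, we obtain
$$I(a^\star;\mathcal H_t)\ge\frac1n\sum_i\big(\bar{\mathbb E}f(L_i)-f(1)\big).$$
Differentiation gives $f''(u)=\frac{b^2(b-u)}{u(u+b)^3}$. Thus $|f''(u)|\le n/u^2$ for $u>n$, and
$$0\le\frac1u-f''(u)=\frac{u^2+3ub+4b^2}{(u+b)^3}\le\frac4b\le\frac8n.$$
Lemma 2.1 and (7) now give $I(a^\star;\mathcal H_t)\ge\bar A-9\bar A/\log n\ge B_t-10\bar A/\log n$. Finally, $\bar A\le B_t$. ∎

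### 2.2 Mutual information

Let $\psi_k=A(X_k)$, computed under $Q$. Since $(X_k)$ is a martingale, $\psi_k$ is nondecreasing, with $\psi_0=0$. Apply (5) to the algorithm that pulls only arm 1. This gives $J_k=\mathbb E_Qf_1(X_k)$, where
$$f_1(y)=y\log y-(y+n-1)\log\frac{y+n-1}n,\qquad f_1''(u)=\frac{n-1}{u(u+n-1)}.$$
Lemma 2.1 applies with $a=2$. Also $f_1''(u)\ge1/(3u)$ for $u\le n$. Hence
$$J_k\ge\psi_k/3,\qquad|J_k-\psi_k|\le\frac{3\psi_k}{\log n}\le\frac{9J_k}{\log n}.\tag{9}$$

Now run FTL, and let $Y_s\ge Z_s$ be the two largest entries of $L(s)$. Call the $n-1$ entries left after removing one maximum the *waiting values*. We have
$$Y_s=\max\{Y_{s-1}\ell_s,\ Z_{s-1}\}.\tag{10}$$
The waiting values change only when $Y_{s-1}\ell_s<Y_s$. In that case the waiting value $Y_s=Z_{s-1}$ is replaced by the smaller value $Y_{s-1}\ell_s$. In particular, $Z_s$ is nonincreasing and at most $1$. Moreover, $n\rho_s=\bar{\mathbb E}Y_s$ is nondecreasing.

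**Proposition 2.2 (Convolution).** *Let $\Sigma_t'=\sum_{s=0}^{t-1}(\rho_s-\rho_{s-1})\psi_{t-s}$. For FTL,*
$$\Sigma_t'\le B_t\le(1+1/\log n)\Sigma_t'.$$

**Proof.** By (6),
$$\Psi_k(y):=\mathbb E_Q\phi(yX_k)-\phi(y)=\int_0^\infty\frac{yu\wedge n}{u^2}h_{X_k}(u)\,du,\qquad\Psi_k'(y)=\int_0^{n/y}h_{X_k}(u)\frac{du}u.\tag{11}$$
For $u\ge n$ we have $h_{X_k}(u)\le\psi_k/\log n$. Therefore
$$\psi_k\le\Psi_k'(y)\le\psi_k\Big(1+\frac{\log(1/y)}{\log n}\Big),\qquad0<y\le1.\tag{12}$$

In round $s$, the expected increase of $\sum_i\phi(L_i)$ is
$$\bar{\mathbb E}\Psi_1(Y_{s-1})=\bar{\mathbb E}\Psi_{t-s+1}(Y_{s-1})-\bar{\mathbb E}\Psi_{t-s}(Y_{s-1}\ell_s).$$
Sum over $s\le t$ and regroup, using $\Psi_0=0$. With $\nu_s(y)=\bar{\mathbb P}(Y_{s-1}\ell_s<y\le Y_s)$, which vanishes for $y>1$, we get
$$nB_t=\Psi_t(1)+\sum_{s=1}^{t-1}\int_0^1\Psi_{t-s}'(y)\nu_s(y)\,dy.\tag{13}$$
Also $\int_0^1\nu_s=\bar{\mathbb E}[Y_s-Y_{s-1}\ell_s]=n(\rho_s-\rho_{s-1})$. Thus
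$$n\Sigma_t'=\psi_t+\int_0^1\mu(y)\,dy,\qquad\mu:=\sum_{s=1}^{t-1}\psi_{t-s}\nu_s.$$
The lower bound follows from (7), (12) and (13).

For the upper bound, let $K_s(y)$ count the waiting values below $y$ at time $s$. For $y\le1$, we have $K_0(y)=0$ and $\nu_s(y)=\bar{\mathbb E}[K_s(y)-K_{s-1}(y)]$. Summation by parts gives
$$\mu(y)=\sum_{s=1}^{t-1}(\psi_{t-s}-\psi_{t-s-1})\,\bar{\mathbb E}K_s(y),$$
which is nondecreasing in $y$. The function $\log(1/y)$ is decreasing and has integral $1$ on $(0,1)$. Chebyshev's integral inequality therefore gives $\int_0^1\mu(y)\log(1/y)\,dy\le\int_0^1\mu$. Together with (7), (12) and (13), this proves the upper bound. ∎

### 2.3 Success probability

We use two classical identities for the random walk $\log X_k$, each valid under either $P$ or $Q$. Let $\sigma=\min\{k\ge1:X_k\le1\}$ and $0<z<1$. The first is Sparre Andersen's [Fel71, §XII.7] and the second is Spitzer's [Spi56]:
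$$1-\mathbb Ez^\sigma=\exp\Big(-\sum_{k\ge1}\frac{z^k}k\Pr(X_k\le1)\Big),\tag{14}$$
$$\sum_{t\ge0}z^t\,\mathbb E\max_{0\le k\le t}X_k=\exp\Big(\sum_{k\ge1}\frac{z^k}k\mathbb E[X_k\vee1]\Big).\tag{15}$$
Spitzer's result is an identity between laws, and (15) is its integral against $e^x$. We also use Wald's likelihood ratio identity: $P(\tau=\infty)=1-\mathbb E_QX_\tau$ whenever $Q(\tau<\infty)=1$.

For $y>0$, put $\sigma_y=\min\{k\ge0:yX_k\le1\}$.

**Lemma 2.2.** *We have $H^2/2\le\kappa\le e^2H^2$ and $\alpha:=P(\sigma=\infty)=\kappa\,\mathbb E_Q\sigma$. Moreover,*
$$\mathbb E_Q\sigma_y\le y/\kappa,\qquad F(x)\ge1-e^{-\kappa x},\qquad c_t\ge1+\kappa t.$$

**Proof.** The standard Hellinger bounds are $1-\mathrm{TV}_k\le(1-H^2/2)^k$ and $\mathrm{TV}_k\le\sqrt{kH^2}$. The first gives $\kappa\ge H^2/2$. The second, summed over $k\le1/H^2$, gives $\log(1/\kappa)\ge\log(1/H^2)-2$.

Let $z\uparrow1$ in (14), dividing first by $1-z$ in the case of $Q$. This gives
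$$\alpha=\exp\Big(-\sum_k\frac{P(X_k\le1)}k\Big),\qquad\mathbb E_Q\sigma=\exp\Big(\sum_k\frac{Q(X_k>1)}k\Big).$$
Their ratio is $\kappa$, because $P(X_k\le1)+Q(X_k>1)=1-\mathrm{TV}_k$.

Under $Q$, restarting $\sigma$ repeatedly cuts the stream into i.i.d. *pieces* of mean length $\alpha/\kappa$. Their likelihood ratios $\xi_1,\xi_2,\dots$ lie in $(0,1]$ and have mean $1-\alpha$. Put
$$y_j=y\xi_1\cdots\xi_j,\qquad N=\min\{j\ge0:y_j\le1\}.\tag{16}$$
Then $\sigma_y$ is the end of piece $N$. Since $Q(N>j)\le y(1-\alpha)^j$, we have $\mathbb E_QN\le y/\alpha$. Wald's equation gives $\mathbb E_Q\sigma_y\le y/\kappa$.

Next, stop after an independent Poisson number of pieces with mean $\kappa x/\alpha$. This rule has $\mathbb E_Q\tau=x$ and $\mathbb E_QX_\tau=e^{-\kappa x}$, which proves the bound on $F$.

Finally, $\mathbb E_Q\max_{1\le k\le t+1}X_k=c_t$. So $c_{t+1}-c_t=\mathbb E_Q(1-\max_{1\le k\le t+1}X_k)_+$ is nonincreasing in $t$. Since $\mathbb E_Q[X_k\vee1]=1+\mathrm{TV}_k$, identity (15) gives $(1-z)^2\sum_tc_tz^t\to\kappa$ as $z\uparrow1$. By Abel's theorem, the increments decrease to $\kappa$. Hence $c_t\ge1+\kappa t$. ∎

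**Proposition 2.3.** $\ \dfrac{c_t}{n-1+c_t}\le\rho_t\le\dfrac{c_t}n$.

**Proof.** Let $C_0=1$ and $C_s=\max\{C_{s-1}\ell_s,1\}$. Reversing the order of the factors shows that $\bar{\mathbb E}C_t=c_t$. Induction in (10) gives $Z_sC_s\le Y_s\le C_s$. This proves the upper bound.

Sorting preserves the coordinatewise order. By induction, the sorted vector $L(t)$ is therefore a nondecreasing function of $(\ell_1,\dots,\ell_t)$. So is $C_t$. Nondecreasing functions of independent variables have nonnegative covariance (Harris's inequality), and hence $n\rho_t\ge c_t\,\bar{\mathbb E}Z_t$. On the other hand,
$$(n-1)\bar{\mathbb E}Z_t\ge\bar{\mathbb E}\big[|L(t)|-Y_t\big]=n(1-\rho_t).$$
Thus $(n-1)\rho_t\ge c_t(1-\rho_t)$, as required. ∎

**Proposition 2.4.** $\ p_t^\star\ge(1-6(\kappa t)^{-1/6})F(t/n)$.

**Proof.** We may assume $\varepsilon:=(\kappa t)^{-1/6}<1/6$. Let $k=\lceil\sqrt{t/\kappa}\rceil\le2\sqrt{t/\kappa}$. Given $\tau$ with $\mathbb E_Q\tau\le t/n$, define a test $\tau'$ in two stages.

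1. With probability $2\varepsilon$, stop at once. Otherwise follow $\tau$ for at most $k$ samples.
2. If $\tau$ has not stopped by then, run $\sigma_{1/\varepsilon}$ on fresh samples.

Since $P(\sigma_{1/\varepsilon}<\infty)\le\varepsilon$, we have $P(\tau'=\infty)\ge(1-3\varepsilon)P(\tau=\infty)$.

Apply $\tau'$ to the arms in turn. After $t$ pulls, recommend the arm that would be pulled next, if there is one. This succeeds if the test of $a^\star$ never stops and the tests of all other arms need at most $t$ samples in total. These two events are independent.

On the bad arms, the first-stage lengths are independent and lie in $[0,k]$. Their sum has mean at most $(1-2\varepsilon)t$ and variance at most $kt$. It exceeds $(1-\varepsilon)t$ with probability at most $k/(\varepsilon^2t)\le2\varepsilon$.

In expectation, at most $t/k$ bad arms reach the second stage. By Lemma 2.2, each then costs at most $1/(\kappa\varepsilon)$ on average. Their total cost exceeds $\varepsilon t$ with probability at most $1/(k\kappa\varepsilon^2)\le\varepsilon$.

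The success probability is therefore at least $(1-3\varepsilon)^2P(\tau=\infty)$. Take the supremum over $\tau$. ∎

## 3 Converse

### 3.1 When the leader is optimal

For $V:(0,\infty)^n\to\mathbb R$, let $\mathcal T_jV(x)=\mathbb E_QV(x_1,\dots,x_j\ell,\dots,x_n)$. These operators commute. Call a measurable function $V$ *ordered* if:

- $V$ is permutation invariant and $|V(x)|/(1+|x|)$ is bounded;
- whenever $k\ne j$ and $x_k=\max_{i\ne j}x_i$, the difference $(\mathcal T_jV-\mathcal T_kV)(x)$ is nondecreasing in $x_j\in(0,\infty)$.

**Lemma 3.1.** *If $V$ is ordered, then FTL maximizes $\bar{\mathbb E}V(L(t))$ over all algorithms, for every $t$.*

**Proof.** Put $V^+=\max_i\mathcal T_iV$. By backward induction, it suffices to show that every largest coordinate attains this maximum, and that $V^+$ is again ordered.

Suppose $x_k$ is a largest coordinate and $j\ne k$. By permutation invariance, $\mathcal T_jV-\mathcal T_kV$ vanishes at $x_j=x_k$. It is therefore nonpositive for $x_j\le x_k$. This proves the first claim.

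Permutation invariance and the growth bound pass to $V^+$. Let $R_i=V^+-\mathcal T_iV$, and take $j,k$ as in the definition. One of $x_j,x_k$ is a largest coordinate, so
$$R_k=(\mathcal T_jV-\mathcal T_kV)_+,\qquad R_j=(\mathcal T_kV-\mathcal T_jV)_+.$$
Hence $R_k$ is nondecreasing in $x_j$, and so is $\mathcal T_jR_k$. Likewise, $R_j$ is nonincreasing in $x_j$. This last fact holds for *every* value of the other coordinates, since a suitable $k$ always exists. Thus $\mathcal T_kR_j$ is nonincreasing in $x_j$. By commutation,
$$\mathcal T_jV^+-\mathcal T_kV^+=\mathcal T_jR_k-\mathcal T_kR_j,$$
which is nondecreasing in $x_j$. ∎

Define the convex nondecreasing function $\zeta(y)=(y-1-\log y)\mathbb 1\{y\ge1\}$.

**Lemma 3.2.** *For $f=\phi$ and for $f=\zeta$, FTL maximizes $\sum_i\bar{\mathbb E}f(L_i(t))$.*

**Proof.** The function $w(u)=u^2f''(u)$ equals $u\wedge n$ or $\mathbb 1\{u\ge1\}$, so it is nondecreasing. By (6), so is
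$$G(y)=\mathbb E_Qf(y\ell)-f(y)=\int_0^\infty\frac{w(yu)}{u^2}h_{X_1}(u)\,du.$$
For $V(x)=\sum_if(x_i)$ we have $\mathcal T_jV-\mathcal T_kV=G(x_j)-G(x_k)$. Thus $V$ is ordered. ∎

### 3.2 Mutual information

Proposition 2.1 holds for every algorithm, and FTL maximizes $B_t$ by Lemma 3.2. Therefore
$$(1-10/\log n)B_t^{\rm FTL}\le I^{\rm FTL}(a^\star;\mathcal H_t)\le I_t^\star\le B_t^{\rm FTL}.$$
Proposition 2.2 and (9) give $B_t^{\rm FTL}=(1+O(1/\log n))\Sigma_t$. This proves Theorem 1.1(a).

### 3.3 Success probability

**Lemma 3.3.** *We have $F(x)\le\kappa x$. Every bounded randomized stopping time $\tau$ satisfies $\mathbb E_Q\zeta(X_\tau)\le F(\mathbb E_Q\tau)$.*

**Proof.** Define $v(y)=y-\mathbb E_Q[yX_{\sigma_y}]-\kappa\,\mathbb E_Q\sigma_y$, which is zero for $y\le1$. In the notation of (16), Wald's equation gives $\kappa\,\mathbb E_Q\sigma_y=\mathbb E_Q\sum_{j=1}^N(1-\xi_j)$. Hence
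$$v(y)=\mathbb E_Q\sum_{j=1}^N(y_{j-1}-1)(1-\xi_j)=\alpha\sum_{j\ge0}\mathbb E_Q(y_j-1)_+.$$
So $v$ is nonnegative and nondecreasing. For $j\le N$, convexity gives
$$\zeta(y_{j-1})-\zeta(y_j)\le\zeta'(y_{j-1})(y_{j-1}-y_j)=(y_{j-1}-1)(1-\xi_j).$$
Summing shows that $\zeta\le v$.

For $y>1$, conditioning on the first sample gives $\mathbb E_Qv(y\ell)=v(y)+\kappa$. For $y\le1$,
$$\mathbb E_Qv(y\ell)\le\mathbb E_Qv(\ell)=\alpha-\kappa(\mathbb E_Q\sigma-1)=\kappa.$$
Thus $v(X_k)-\kappa k$ is a $Q$-supermartingale started at $0$. For any stopping time $\tau$,
$$\kappa\,\mathbb E_Q\tau\ge\mathbb E_Q\zeta(X_{\tau\wedge k})\ge\mathbb E_P\big[\mathbb 1\{\tau>k\}\,\zeta(X_k)/X_k\big].$$
Under $P$, $X_k\to\infty$ in probability, since $P(X_k\le u)\le\sqrt u\,(1-H^2/2)^k$. The right side therefore tends to $P(\tau=\infty)$. This proves $F(x)\le\kappa x$.

Now let $\tau$ be bounded. Put $\tau'=\min\{k\ge\tau:X_k\le1\}$ and $d=\mathbb E_Q(\tau'-\tau)\le1/\kappa$. By the definition of $v$,
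$$\mathbb E_Q\zeta(X_\tau)\le\mathbb E_Qv(X_\tau)=P(\tau'=\infty)-\kappa d\le F(\mathbb E_Q\tau+d)-\kappa d\le F(\mathbb E_Q\tau).$$
The last step holds because $F$ is concave with slope at most $\kappa$. ∎

**Completion of the proof of Theorem 1.1.** Fix an algorithm with success probability $p$. By (5) and Jensen's inequality,
$$\zeta(np)\le\sum_i\bar{\mathbb E}\zeta(L_i(t)).$$
We bound the right side in two ways.

First, FTL maximizes it, by Lemma 3.2. All waiting values of FTL are at most $1$, so the maximum is $\bar{\mathbb E}\zeta(Y_t)\le n\rho_t$.

Second, give each arm its own reward stream. The number $\tau_i$ of pulls of arm $i$ is a randomized stopping time of stream $i$, with the other streams serving as independent randomness. Since $\sum_i\tau_i=t$, Lemma 3.3 and concavity bound the sum by $nF(t/n)$. We conclude that
$$\zeta(np_t^\star)\le n\min\{\rho_t,F(t/n)\}\le\kappa t.\tag{17}$$

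As $np_t^\star\ge1$, this is the upper bound in (c). The lower bound follows from $p_t^\star\ge\rho_t$ and Proposition 2.4.

Since $\zeta(y)\ge y/2-1$, we also have $np_t^\star\le2+2\kappa t$. Proposition 2.3 gives $n\rho_t\to c_t$ as $n\to\infty$, so $\zeta(c_t)\le\kappa t$ and $c_t\le2+2\kappa t$. These imply the upper bound on $c_t$ in (b). The remaining claims in (b) and (d) are Proposition 2.3 and Lemmas 2.2 and 3.3. ∎

### 3.4 Symmetric pairs

**Proof of Theorem 1.2.** By (5) and Lemma 3.1, it suffices to show that $\Phi$ and $\max_ix_i$ are ordered. Both are permutation invariant, and $0\le\Phi(x)\le|x|\log n$. Fix $j\ne k$ with $x_k=\max_{i\ne j}x_i$.

*Mutual information.* We have $\partial_j\Phi(x)=\log(nx_j/|x|)$. Put $S=|x|$. Differentiating under the expectation, and then using the symmetry of the pair, gives
$$\partial_j\mathcal T_j\Phi=\mathbb E_P\log\frac{nx_j}{x_j+(S-x_j)/\ell}=\mathbb E_Q\log\frac{nx_j}{S+(S-x_j)(\ell-1)},$$
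$$\partial_j\mathcal T_k\Phi=\mathbb E_Q\log\frac{nx_j}{S+x_k(\ell-1)}.$$
The differentiation is valid because, locally in $x$, the derivatives of the $Q$-integrands are bounded by a multiple of $1+\ell$.

The function $\gamma(\beta)=\mathbb E_Q\log(S+\beta(\ell-1))$ is concave on $[0,S)$. By Jensen's inequality it is largest at $0$, so it is nonincreasing. Since $x_k\le S-x_j$,
$$\partial_j(\mathcal T_j\Phi-\mathcal T_k\Phi)=\gamma(x_k)-\gamma(S-x_j)\ge0.$$

*Success probability.* Let $z=\max_{i\ne j,k}x_i$, with $z=0$ if $n=2$. Symmetry gives
$$q(y):=\mathbb E_Q\max\{y\ell,x_k\}=\mathbb E_Q\max\{y,x_k\ell\}.$$
The difference to be checked is thus $q(x_j)-q(x_j\vee z)$. It is nondecreasing in $x_j$ because $q$ is nondecreasing.

*The Bernoulli formula.* Under $\bar{\mathbb P}$, we have $\ell_s=\lambda^{W_s-W_{s-1}}$. We check by induction that the state of FTL is a permutation of the stated vector $x$. If $W$ does not reach a new strict minimum, only $x_1$ changes, and it remains largest. If $W$ does reach one, an entry falls from $\lambda^{-k}$ to $\lambda^{-k-1}$ and $M$ increases by one. Both cases preserve the stated form. Now apply (5). ∎

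## 4 Discussions

### 4.1 Limits of Theorem 1.1

The error term in (2) has the right order. For fixed $n,P,Q$ and $t\to\infty$, we have $I_t^\star\to\log n$, whereas
$$\Sigma_t\to\log n+(n-1)\log\frac n{n-1}\ge\log n+\log2.$$

Without symmetry, FTL need not maximize the success probability, even asymptotically. Take $Q=(0.8,0.1,0.1)$, $P=(0.4,0.2,0.4)$ and $t=2$. With $\bar{\mathbb P}$-probability $0.1$, the first factor is $2$. Pulling the leader then gives expected maximum $2$, while pulling a new arm gives $2.2$. Hence $np_2^\star\ge n\rho_2+0.02$ for all $n$.

For asymmetric pairs with $\kappa t\asymp1$, we do not determine the leading constant of $p_t^\star$. The formula for $I_t^\star$ has no such exception.

### 4.2 Expected time budget

Let $I_{t,\rm E}^\star$ be the supremum of $I(a^\star;\mathcal H_T)$ over algorithms with a stopping time $T$ satisfying $\mathbb ET\le t$. For Bernoulli pairs, [GHQ25] proved the lower bound below and conjectured the upper bound.

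**Proposition 4.1.** *For all $P,Q$, $n\ge2$ and real $t>0$,*
$$I_{t,\rm E}^\star\asymp\Big(\frac{tH^2}n\wedge1\Big)\log n.$$

The obstacle identified in [GHQ25] is that $\bar{\mathbb E}T$ may be infinite. The proof in Appendix B stops the algorithm once $|L|\le n/2$, and shows that this loses little information.

## A Proofs of the Corollaries

The rewards of arm 1 are i.i.d. given $\mathbb 1\{a^\star=1\}$. Hence $J_k$ is nondecreasing and concave in $k$, and
$$J_k\le kJ_1\le kD,\qquad J_k\le1+\log n.\tag{18}$$

### A.1 Proof of Corollary 1.1

The case $P=Q$ is trivial. Assume first that $P\ne Q$ are mutually absolutely continuous.

**Success probability.** Theorem 1.1(b),(d) and (17) give $\rho_t\asymp p_t^\star\asymp\frac{1+tH^2}n\wedge1$.

**Mutual information.** We have $I_t^\star\asymp\Sigma_t$. This follows from (2), except for the lower bound at bounded $n$, where we use $I_t^\star\ge J_t/n\ge\Sigma_t/n$. Next,
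$$\rho_{\lfloor t/2\rfloor}J_{\lceil t/2\rceil}\le\Sigma_t\le\rho_tJ_t.$$
By (18), it remains to prove $J_k\gtrsim kJ_1\wedge\log n$. By (7) and (9), $J_k\asymp\psi_k\asymp\Psi_k(1)$.

For $y\le\sqrt n$, equation (11) and the monotonicity of $h_{X_1}$ on $[1,\infty)$ give
$$\Psi_1(y)\ge y\int_0^{\sqrt n}h_{X_1}(u)\frac{du}u\ge\frac{y\psi_1}2.$$
Since $\Psi_1$ is nondecreasing, $\Psi_1(y)\ge y\psi_1/4$ for $y\le2\sqrt n$. Therefore
$$\Psi_k(1)=\sum_{j=0}^{k-1}\mathbb E_Q\Psi_1(X_j)\ge\frac{\psi_1}4\sum_{j=0}^{k-1}P(X_j\le2\sqrt n).$$
If all these probabilities are at least $1/2$, then $\Psi_k(1)\ge k\psi_1/8$. Otherwise, some $j<k$ has $h_{X_j}(u)=\mathbb E_P(1-u/X_j)_+\ge1/4$ on $[1,\sqrt n]$. Then $\psi_k\ge\psi_j\ge\frac18\log n$.

**Bounds on $J_1$.** Let $\chi(y)=(y-1)^2/(y+1)$. We have
$$H^2\le\mathbb E_Q\chi(\ell)\le2H^2,\qquad\phi_0\le5(\log n)\chi.\tag{19}$$
The first claim holds because $\chi(y)/(\sqrt y-1)^2\in[1,2]$. For the second, use $\phi_0(y)\le(y-1)^2$ for $y\le2$, and $\phi_0(y)\le(y-1)\log n$ for $y\ge2$.

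By (8) and (19), $J_1\le10H^2\log n$. Also $f_1''(u)\ge\frac1{u(u+1)}\ge\frac4{(u+1)^3}=\chi''(u)/2$, so (6) gives $J_1\ge H^2/2$.

**Arbitrary pairs.** Replace $(P,Q)$ by $((1-\varepsilon)P+\varepsilon Q,\ (1-\varepsilon)Q+\varepsilon P)$. For every algorithm, this changes the law of $(a^\star,\mathcal H_t,a_{t+1})$ by at most $t\varepsilon$ in total variation. Mutual information with an $n$-valued variable is uniformly continuous in total variation. Hence $p_t^\star$, $I_t^\star$, $J_1$ and $H^2$ all converge as $\varepsilon\to0$. The constants above are universal, so the bounds pass to the limit. ∎

### A.2 Proof of Corollary 1.2

**The single-arm curve.** Suppose $kD\ge\frac12\log n$. Then $\log X_k/(kD)\to1$ in $P$-probability, uniformly over such $k$. This follows from the law of large numbers for a fixed pair, and from Chebyshev's inequality otherwise. Keeping only the term $a^\star=1$ in the mutual information gives
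$$J_k\ge\mathbb E_P\log\frac{nX_k}{X_k+n-1}\ge\mathbb E_P\log(X_k\wedge n)-\log2.$$
The negative part of $\log X_k$ has $P$-mean at most $\mathbb E_P[1/X_k]=1$. Hence $J_k\ge(1-o(1))(kD\wedge\log n)$.

If $kD<\frac12\log n$, put $k_0=\lceil\log n/(2D)\rceil$. Then $k<k_0$ and $k_0D\le\log n$. Concavity gives $J_k\ge kJ_{k_0}/k_0\ge(1-o(1))kD$. The matching upper bounds are in (18).

**The case $tD\le\log n$.** By (2), $I_t^\star\sim D\sum_{s<t}\rho_s$. Since $\kappa\le e^2H^2\le e^2D$, we have $\kappa t=o(n)$, and (3) applies. The two simplifications follow from Theorem 1.1(b).

**The case $tD\ge\log n$ and $\kappa t\to\infty$.** Let $U$ be uniform on $(0,(\log n)/D)$. Then (2) gives
$$I_t^\star\sim(\log n)\,\mathbb E\rho_{t-\lceil U\rceil}.$$
If $\kappa t\le\sqrt n$, then $n\rho_s=\kappa s+o(\kappa t)$ uniformly over $s\le t$, and $F(t/n)\sim\kappa t/n$. The claim follows because $\mathbb E\lceil U\rceil=\frac{\log n}{2D}+O(1)$ and $t\to\infty$.

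If $\kappa t>\sqrt n$, then $\kappa\lceil U\rceil=O(\log n)$, so $\lceil U\rceil=o(t)$ uniformly. By (3) and the concavity of $F$, we get $\rho_{t-\lceil U\rceil}\sim F(t/n)$. The factor $1-\frac{\log n}{2tD}$ tends to $1$. ∎

### A.3 The Bernoulli pair

Here $\log\ell=\pm\log\lambda$, so $D=\Delta\log\lambda$. Since $\log\lambda\le2\Delta/(1-\Delta^2)$, we have $\mathrm{Var}_P(\log\ell)=(1-\Delta^2)\log^2\lambda\le2D$.

If $\mathbb E_Q\tau<\infty$, then $P(\tau=\infty)=1-\mathbb E_Q\lambda^{W_\tau}$ and $\mathbb E_QW_\tau=-\Delta\,\mathbb E_Q\tau$. Apply Jensen's inequality to the linear interpolation of $w\mapsto\lambda^w$ between the integers. This bounds $F$ above by the piecewise linear function in (4). Mixtures of the hitting times of two adjacent levels attain the bound.

Theorem 1.1(d) then gives $\kappa=F'(0)=2\Delta^2/(1+\Delta)$. Finally, $1-e^{-\kappa x}\le F(x)\le1-e^{-Dx}$, and $\kappa\sim D\sim2\Delta^2$ as $\Delta\to0$. This yields the formulas displayed after (4).

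## B Proof of Proposition 4.1

**Achievability.** We randomize the horizon, as in [GHQ25]. Let $t_0=\lceil n/H^2\rceil\le2n/H^2$. Corollary 1.1 gives $I_{t_0}^\star\gtrsim\log n$. Run an optimal $t_0$-round algorithm with probability $(t/t_0)\wedge1$, and otherwise stop at once.

**Converse.** The bound $\log n$ is trivial. Mutual information is the expected divergence of the posterior from the prior, and this divergence lies in $[0,\log n]$. By bounded convergence, we may therefore assume that $T$ is bounded.

Let $T'=T\wedge\min\{s:|L(s)|\le n/2\}$. The true law of $\mathcal H_s$ has density $|L(s)|/n$ with respect to $\bar{\mathbb P}$. This density exceeds $1/2$ on $\{T'>s\}$. Summing over $s$ gives $\bar{\mathbb E}T'\le2\,\mathbb ET'\le2t$.

For every $y>0$, direct computation and (19) give
$$\mathbb E_Q\chi(y\ell)-\chi(y)=\mathbb E_Q\frac{4y^2(\ell-1)^2}{(y+1)^2(y\ell+1)}\le4\,\mathbb E_Q\chi(\ell)\le8H^2.$$
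By optional stopping, $\sum_i\bar{\mathbb E}\chi(L_i(T'))\le16tH^2$. Equation (5) also holds at bounded stopping times, so (8) and (19) yield
$$I(a^\star;\mathcal H_{T'})\le\frac{80\,tH^2\log n}n.$$

On $\{T'<T\}$ we have $|L(T')|\le n/2$. Convexity then gives $\sum_i\chi(L_i(T'))\ge n\chi(1/2)=n/6$. By Markov's inequality,
$$\mathbb P(T'<T)\le\tfrac12\bar{\mathbb P}(T'<T)\le\frac{48\,tH^2}n.$$
Consequently,
$$I(a^\star;\mathcal H_T)\le I(a^\star;\mathcal H_{T'})+\mathbb P(T'<T)\log n\le\frac{128\,tH^2\log n}n.\qquad∎$$
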